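# Robust Wasserstein k-center Clustering: The Exact Price of Clean Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Wasserstein center clustering (RWC-clustering) summarizes probability measures, each containing $\zeta$ mass of outliers, by $k$ centers that contain none. No approximation guarantee was known for $k\ge2$. For every fixed $k$, we determine how much mass $\zeta'$ a polynomial-time algorithm must trim, and which ratio it can then achieve under the $z$-Wasserstein distance. If $\zeta'>k\zeta$, a randomized algorithm achieves the ratio $\big(\frac{1-\zeta}{1-k\zeta}\big)^{1/z}+\epsilon$, in any finite metric and in Euclidean space of any dimension. Improving this ratio is NP-hard, however much mass is trimmed. If $\zeta'<k\zeta$, achieving any finite ratio is NP-hard. The same statements hold for the $k$-median and $k$-means objectives. The algorithmic result is unconditional. The hardness results start from a balanced-cut gap, which follows either from the 2026 hardness results for uniform sparsest cut or from the Small-Set Expansion Hypothesis.

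## 1 Introduction

The metric $k$-center problem has a simple 2-approximation [Gonzalez, 1985]. It works because any input point can stand in for the center of its cluster. This fails when the inputs are contaminated probability measures and the centers must be clean.

Anonymous [2025] formalized this setting as the RWC-clustering problem, using the robust Wasserstein distance of Nietert et al. [2022]. That paper gives a purification heuristic, a lower bound on the optimum, and a coreset for inputs of bounded doubling dimension. It names the lack of an approximation algorithm as its limitation, and proposes the $k$-means version as future work.

We answer the approximation question for both objectives. An algorithm may trim $\zeta'$ mass from each input, and is compared with the optimum that trims $\zeta$. For fixed $k\ge2$ and $0<\zeta\le\zeta'<1$, the answer is as follows.

| Trimmed mass | Infimum of the ratios achievable in polynomial time |
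|---|---|
| $\zeta'<k\zeta$ | $\infty$ |
| $\zeta'>k\zeta$ | $\rho^*:=\big(\frac{1-\zeta}{1-k\zeta}\big)^{1/z}$ |

In particular, the original problem ($\zeta'=\zeta$) admits no approximation, even for two clusters. Moreover, $1/k$ is a computational breakdown point: once $\zeta\ge1/k$, no amount of trimming gives a finite ratio.

**Our contributions:**

- We give a polynomial-time algorithm with ratio $\rho^*+\epsilon$ whenever $\zeta'>k\zeta$ (Theorem 3.2). It assumes nothing about dimension, support size or separation of the clusters.
- We prove that both $k\zeta$ and $\rho^*$ are optimal, even for algorithms that may open any constant number of centers (Theorem 4.3).
- Our main tool shows that the transport costs of nearby centers have approximate subgradients with a common large part (Lemma 3.4). As a result, only logarithmically many cluster labels need to be guessed.

### 1.1 Other related works

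**Robust Wasserstein summaries.** Wang et al. [2024] study the robust barycenter, which is the case of one center. Yang and Ding [2024] approximate one robust barycenter with $k$ atoms. The trimmed $k$-barycenters of del Barrio et al. [2019] discard whole measures, rather than mass inside each measure. These works do not give guarantees for our problem with $k\ge2$.

**Approximation schemes.** Guessing the cluster of a badly served input goes back to Bădoiu et al. [2002]. Abbasi et al. [2023] extend it to norm objectives in metrics of bounded scatter dimension. Our dissimilarity is not a metric, and Theorem 4.3 excludes such a scheme for it. We use the label-efficient form of multiplicative weights due to Cesa-Bianchi et al. [2005]. Our witness sets resemble those of Li et al. [2002] for closest string. The lattice operations we apply to dual solutions are standard in discrete convex analysis [Murota, 2003].

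**Hardness of partitioning.** Set systems like those in Lemma 4.2 were obtained by Bansal and Khot [2009] from a strengthened Unique Games Conjecture. Manurangsi [2017] obtained the two-part version from the Small-Set Expansion Hypothesis (SSEH). We derive them from a gap for graph cuts, using the coupling method of Marton [1986]. Bonnet [2026] takes Cartesian powers of the same cut instances to prove hardness of width parameters.

## 2 Preliminaries

**Notations:** Let $(\mathcal X,d)$ be a metric space with $N\ge2$ points, and let $z\ge1$ be an integer. All numerical data are rational. We write $|\sigma|$ for the mass of a measure, $\langle\phi,\sigma\rangle$ for an integral, and $\sigma'\le\sigma$ for pointwise domination. If $\Pi$ is a measure on $\mathcal X^k$, then $\Pi_a$ is its $a$-th marginal.

**Robust Wasserstein distance:** For a probability measure $\mu$ and a measure $\sigma$ with $|\sigma|\le1$, define
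$$F(\mu,\sigma)=\min\Big\{\sum_{x,y}\pi(x,y)\,d(x,y)^z:\ \pi\ge0,\ \pi_1\le\mu,\ \pi_2=\sigma\Big\}.$$
The robust distance from a contaminated input $\mu$ to a clean probability measure $\nu$ is
$$\mathcal W_\zeta(\mu,\nu)=\min_{\mu'\le\mu,\ |\mu'|=1-\zeta}W_z\Big(\frac{\mu'}{1-\zeta},\nu\Big)=\Big(\frac{F(\mu,(1-\zeta)\nu)}{1-\zeta}\Big)^{1/z}.$$

**Robust clustering:** Throughout, $\|\cdot\|$ is either the $\ell_\infty$ norm or the $\ell_1$ norm on $\mathbb R^m$.

**Definition 2.1.** *For probability measures $Q=(\mu^i)_{i\in[m]}$ and a set $C$ of probability measures on $\mathcal X$, let*
$$\mathrm{cost}_\zeta(Q,C)=\Big\|\Big(\min_{\nu\in C}\mathcal W_\zeta(\mu^i,\nu)^z\Big)_{i\in[m]}\Big\|^{1/z},\qquad \mathrm{opt}_\zeta(Q)=\min_{|C|\le k}\mathrm{cost}_\zeta(Q,C).$$

The $\ell_\infty$ norm gives RWC-clustering. The $\ell_1$ norm gives robust $k$-median for $z=1$ and robust $k$-means for $z=2$. In the *Euclidean version*, the inputs are finitely supported, the dimension is part of the input, and centers may be supported anywhere.

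For $v\in\mathbb R^m_+$, let $w(v)$ be the all-ones vector in the $\ell_1$ case, and the indicator of one largest coordinate in the $\ell_\infty$ case. Then $\langle w(v),v\rangle=\|v\|$, and $\langle w(v),v'\rangle\le\|v'\|$ for all $v'$.

**Organization:** Section 3 presents the algorithm and Section 4 the matching hardness. Appendix A collects basic facts, and Appendix B contains the proofs.

## 3 Our intuition and algorithms

**Example 3.1 (Intuition).** *Let $\omega$ be a probability measure with disjoint blocks $E_1,\dots,E_k$, each of mass $\zeta$. An input of cluster $a$ is obtained from $\omega$ by moving a tiny piece of $E_a$ to a distant private location. Deleting $E_a$ from $\omega$ gives a center of cost zero for this cluster.*

*All inputs are close in total variation. However, a zero-cost center for a group of inputs must avoid every piece missing from any of them. Deleting all blocks works, and trims $k\zeta$. To trim less, one must group the inputs by block. Once the blocks may overlap slightly, this is a balanced separator problem.*

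The following theorem shows that trimming slightly more than $k\zeta$ always suffices.

**Theorem 3.2 (Algorithm).** *Fix $k$, $z$, $\epsilon>0$ and $\zeta\ge0$, $\zeta'$ with $k\zeta<\zeta'<1$. A randomized polynomial-time algorithm outputs, with probability at least $2/3$, a set $C$ of at most $k$ centers with*
$$\mathrm{cost}_{\zeta'}(Q,C)\le(\rho^*+\epsilon)\,\mathrm{opt}_\zeta(Q).$$
*This holds for both norms, in finite metrics and in the Euclidean version.*

**Intuition of the algorithm:** If one input fits two centers, these centers agree locally except on about $\zeta$ mass. Deleting the disagreements along a spanning tree costs about $(k-1)\zeta$ further mass. What remains is one measure on $k$-tuples of nearby points, whose marginals are the centers. We learn this measure by multiplicative weights.

The gradients are large, because a tiny mass may have to travel far. Hence polynomially many rounds are needed, and we cannot guess a cluster label in every round. However, the large part of a gradient turns out not to depend on the label. The remaining part is bounded, so it can be sampled rarely.

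### 3.1 Algorithm

Fix a rational $\delta\in(0,1/2]$ with $k\zeta+(k+2)\delta\le\zeta'$, and let $\Delta=\lceil2m/\delta\rceil$. We guess a radius $r$ and replace $d$ by $\min\{d/r,\Delta\}$. For the right radius the instance is *normalized*, meaning that:

- the diameter of $\mathcal X$ is at most $\Delta$;
- there are measures $\sigma_1,\dots,\sigma_k$ of mass $1-\zeta$ and labels $c_i\in[k]$ such that the vector $R$ with $R_i=F(\mu^i,\sigma_{c_i})$ satisfies $\|R\|\le1$.

The lemmas below concern a normalized instance. They use the following constants, which depend only on $k,z,\delta$:
$$B_0=(1+4k/\delta)^z,\quad \theta_0=\frac{\delta^2}{2B_0},\quad \eta=\frac\delta{10}\Big(\frac{\delta\theta_0}{4zk}\Big)^z,\quad \kappa=\frac{\eta^{z+2}}2,$$
$$B=(1+k/\kappa)^z,\quad M_0=\frac{kB+1}\delta,\quad \theta=\frac{\delta}{12M_0},\quad \Lambda=\frac2\kappa\Big(\frac{zk}\theta\Big)^z.$$

**Seeding:** For $u>0$ and nonempty $S\subseteq[m]$, let $\mathrm{com}_u(S)$ be the largest mass of a measure that can be transported into a submeasure of each $\mu^j$, $j\in S$, using distances at most $\eta u$. This *common mass* is the value of a linear program.

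A *guess* consists of two things.

1. A tree on $[k]$ whose edge weights are distances in $\mathcal X$, possibly zero. Let $u_{ab}$ be the largest weight on the path from $a$ to $b$, with $u_{aa}=0$. Let $\mathcal U$ be the set of positive weights.
2. For each $a\in[k]$ and $u\in\mathcal U$, a witness set $S_{a,u}\subseteq[m]$ of size at most $2/\eta$.

Note that $u_{ac}\le\max\{u_{ab},u_{bc}\}$. Input $i$ *passes* $(a,u)$ if $S_{a,u}\ne\emptyset$ and $\mathrm{com}_u(S_{a,u}\cup\{i\})\ge\mathrm{com}_u(S_{a,u})-\eta$. Otherwise it *fails*.

> **Algorithm 1 (Seeding).** Input: a guess.
>
> 1. Let $\Omega=\{\mathbf y\in\mathcal X^k: d(y_a,y_b)\le k\,u_{ab}\text{ for all }a,b\}$.
> 2. Let $r_i(a)$ be the largest $u\in\mathcal U$ such that $i$ fails $(a,u)$, or $0$ if there is none.
> 3. Choose $b_i\in[k]$ minimizing $r_i(\cdot)$. Set $r_i=r_i(b_i)$, $J_i=\{a:u_{ab_i}\le r_i\}$ and $H_i=(zkr_i/\theta)^z$.

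Thus $J_i$ is a list of candidate labels for input $i$. For $\mathbf y\in\Omega$, the points $y_a$ with $a\in J_i$ are within distance $kr_i$ of each other.

**Lemma 3.3 (Seeding).** *For some guess, there is a measure $\Pi^0$ on $\Omega$ of mass $1-k\zeta-k\delta$ such that, with $\Pi^*=(1-\delta)\Pi^0$, every $i$ satisfies:*

1. *$\kappa r_i^z\le R_i$;*
2. *$F(\mu^i,\Pi^0_a)\le BR_i$ for all $a\in J_i$;*
3. *$F(\mu^i,\Pi^*_{c_i^*})\le R_i$ for some $c_i^*\in J_i$.*

By the first property, this guess satisfies $\|(2H_i)_i\|\le\Lambda$. We discard guesses that violate this inequality.

**Aligning the gradients:** Let $\Pi$ be a measure on $\Omega$ with $|\Pi|\le1$, and fix $i$. For $a\in J_i$, let $(\phi_a,\psi_a)$ be a regular optimal dual pair for $F(\mu^i,\Pi_a)$, as defined in Appendix A. Write $b=b_i$, let $\mathrm{clip}$ be the projection onto $[-H_i,H_i]$, and put $\phi'_a=\phi_b+\mathrm{clip}(\phi_a-\phi_b)$. Define on $\Omega$
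$$f_i(\mathbf y)=\sum_{a\in J_i}\phi_a(y_a),\qquad g_i(\mathbf y)=\min_{a\in J_i}\phi_b(y_a),\qquad h_{ia}(\mathbf y)=\min\{\phi'_a(y_a)-g_i(\mathbf y),\,2H_i\}.$$

**Lemma 3.4 (Alignment).** *For every $a\in J_i$ we have $|h_{ia}|\le2H_i$. Moreover, every measure $\Pi'$ on $\Omega$ with $|\Pi'|\le1$ satisfies*
$$F(\mu^i,\Pi_a)-F(\mu^i,\Pi'_a)\le\langle g_i+h_{ia},\,\Pi-\Pi'\rangle+6\theta\langle f_i,\Pi\rangle.$$

**Refinement:** Set
$$\beta=(1-\delta)(1-k\zeta-k\delta),\quad G=km\Delta^z+\Lambda,\quad p=\frac{\Lambda^2}{G^2},\quad \alpha=\frac{\delta}{16G^2},\quad T=\frac{256\,G^2\lceil k\log_2N\rceil}{\delta^2}.$$
For now, suppose that an oracle reveals $c_i^*$ on request.

> **Algorithm 2 (Refinement).** Start with the uniform measure $\Pi$ of mass $\beta$ on $\Omega$. Repeat at most $\lceil T\rceil$ times:
>
> 1. Compute $v_i=\min_{a\in J_i}F(\mu^i,\Pi_a)$ and $M_i=\langle f_i,\Pi\rangle$ for $i\in[m]$.
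> 2. If $\|v\|\le1+\delta$, return $\Pi$.
> 3. If $\|M\|>M_0$, let $w=w(M)$ and $\ell=\sum_iw_if_i$.
> 4. Otherwise let $w=w(v)$ and $\ell=\sum_iw_ig_i$. Select at most one index, taking $i$ with probability $2pw_iH_i/\Lambda$. If $i$ is selected, request $c_i^*$ and add $\frac{\Lambda}{2pH_i}h_{ic_i^*}$ to $\ell$.
> 5. Multiply each $\Pi(\mathbf y)$ by $1-\alpha\ell(\mathbf y)$, and rescale $\Pi$ to mass $\beta$.

**Lemma 3.5 (Refinement).** *For the guess of Lemma 3.3, with probability at least $1/2$, Algorithm 2 returns a measure after at most $pT=O(\log N)$ requests.*

We remove the oracle by trying all answer strings in $[k]^{\lceil pT\rceil}$ with the same random bits. A run is abandoned if it exhausts its string or reads a label outside $J_i$.

**Purification step:** Assign each input to a label attaining $v_i$, and take an optimal transport plan. Delete from the plan all pairs at the truncation distance $\Delta$. Let $\tau_a$ be the pointwise minimum of $\Pi_a$ and the second marginals of the remaining plans assigned to $a$. Output the centers $\tau_a/|\tau_a|$.

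**Time complexity:** There are at most $k^kN^{2k}(m+1)^{2k^2/\eta}$ guesses, $N^{O(1)}$ answer strings, and polynomially many radii. Each run solves polynomially many linear programs of polynomial size. We return the candidate with the smallest $\mathrm{cost}_{\zeta'}$.

## 4 Hardness

We represent a weighted graph by a symmetric probability distribution $P$ on $V\times V$. Its marginal is $q$, and $\partial U=P(U\times(V\setminus U))$.

**Cut gap (CG).** *There is $\eta_0>0$ such that, for every sufficiently large integer $A$ and some rational $\xi=\xi(A)\in(0,1/A]$, it is NP-hard to distinguish:*

- *Yes: some $S$ has $\eta_0\le q(S)\le1-\eta_0$ and $\partial S\le\xi$.*
- *No: every $U$ has $\partial U\ge A\xi\min\{q(U),1-q(U)\}-\xi$.*

**Proposition 4.1.** *CG follows from [Bonnet, 2026, Lemma 3], which builds on [OpenAI, 2026] and assumes no conjecture. Independently, CG follows from SSEH by [Raghavendra et al., 2012, Theorem 3.5].*

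We amplify this constant-factor gap into an extreme gap for unions of sets.

**Lemma 4.2 (Small unions).** *Assume CG, and fix $k\ge2$ and a rational $\gamma\in(0,1/2)$. Given a finite probability space $(E,\pi)$ and sets $L_1,\dots,L_m\subseteq E$, it is NP-hard to distinguish:*

- *Yes: $[m]$ splits into $k$ classes $I$, each with $\pi(\bigcup_{i\in I}L_i)\le1/k+\gamma$.*
- *No: every $I$ with $|I|\ge\gamma m$ has $\pi(\bigcup_{i\in I}L_i)\ge1-\gamma$.*

The sets $L_i$ become the missing pieces of Example 3.1.

**Theorem 4.3 (Hardness).** *Assume CG. Fix $z$, integers $K\ge k\ge2$, rationals $0<\zeta\le\zeta'<1$, and $\epsilon>0$. The following hold for both norms, in finite metrics and in the Euclidean version.*

*(a) If $\zeta'<k\zeta$, it is NP-hard to distinguish $\mathrm{opt}_\zeta(Q)=0$ from the case that $\mathrm{cost}_{\zeta'}(Q,C)>0$ for all $|C|\le K$.*

*(b) If $k\zeta<1$, it is NP-hard, given $r>0$, to distinguish $\mathrm{opt}_\zeta(Q)\le r$ from the case that $\mathrm{cost}_{\zeta'}(Q,C)>(\rho^*-\epsilon)r$ for all $|C|\le K$.*

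Whether a cost is zero does not depend on the distances, so (a) holds even on the real line. Theorems 3.2 and 4.3 give the table in Section 1, provided CG holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## 5 Conclusion and future work

Computing $k$ clean centers efficiently multiplies the mass that must be trimmed by $k$. Beyond that threshold, the only loss is the factor $\rho^*$ caused by renormalization, and this loss is unavoidable. The boundary case $\zeta'=k\zeta$ remains open. So does the best guarantee when $k$ grows with the input and $\zeta<1/k$.

## A Other preliminaries

**Monotonicity and shifts.** Restricting or scaling a plan gives $F(\mu,\sigma')\le F(\mu,\sigma)$ for $\sigma'\le\sigma$, and $F(\mu,t\sigma)\le tF(\mu,\sigma)$ for $t\in[0,1]$. Hence $\mathcal W_\zeta$ is nonincreasing in $\zeta$. If $\sigma$ and $\sigma'$ have a coupling that uses distances at most $D$, then gluing and Minkowski's inequality give
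$$F(\mu,\sigma')^{1/z}\le F(\mu,\sigma)^{1/z}+D.\tag{1}$$

**Duality.** A pair $(\phi,\psi)$ is *feasible* if $\psi\ge0$ and $\phi(y)-\psi(x)\le d(x,y)^z$ for all $x,y$. By linear programming duality,
$$F(\mu,\sigma)=\max_{(\phi,\psi)\text{ feasible}}\ \langle\phi,\sigma\rangle-\langle\psi,\mu\rangle.$$
A pair is *regular* if $\min\psi=0$ and $\phi(y)=\min_x(\psi(x)+d(x,y)^z)$. Since $|\sigma|\le|\mu|$, subtracting $\min\psi$ from both functions and then raising $\phi$ turns any optimal pair into a regular optimal pair.

For a regular pair, $0\le\phi\le\mathrm{diam}(\mathcal X)^z$. Also, $\phi^{1/z}$ is 1-Lipschitz, being a minimum of 1-Lipschitz functions. Therefore, for any $\vartheta>0$,
$$d(y,y')\le D,\quad t\ge\max\{\phi(y),\phi(y'),(zD/\vartheta)^z\}\quad\Longrightarrow\quad|\phi(y)-\phi(y')|\le zDt^{1-1/z}\le\vartheta t.\tag{2}$$

**Deficiency.** Let $U^\lambda$ be the closed $\lambda$-neighborhood of $U\subseteq\mathcal X$, and define
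$$\mathrm{def}_\lambda(\sigma,\tau)=\max_U\big(\sigma(U)-\tau(U^\lambda)\big).$$
By max-flow min-cut, this is the least mass to delete from $\sigma$ so that the rest can be transported into a submeasure of $\tau$ using distances at most $\lambda$. It is symmetric when $|\sigma|=|\tau|$. Markov's inequality gives
$$\mathrm{def}_\lambda(\sigma,\mu)\le F(\mu,\sigma)/\lambda^z.\tag{3}$$
If $|\sigma|=|\sigma'|=1-\zeta$ and $|\mu|=1$, then
$$\mathrm{def}_{\lambda+\lambda'}(\sigma,\sigma')\le\zeta+\mathrm{def}_\lambda(\sigma,\mu)+\mathrm{def}_{\lambda'}(\sigma',\mu).\tag{4}$$
Indeed, the two images in $\mu$ overlap in mass at least $1-2\zeta$ minus the two deficiencies. Gluing the plans along this overlap proves (4).

## B Omitted proofs and details

### B.1 Analysis of seeding (Lemma 3.3)

**The tree.** Let $\lambda_{ab}$ be the least $\lambda\ge0$ with $\mathrm{def}_\lambda(\sigma_a,\sigma_b)\le\zeta+\delta$. It is a distance in $\mathcal X$. Guess a minimum spanning tree for these weights. Then $u_{ab}\le\lambda_{ab}$ for all $a,b$.

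For each tree edge $ab$, take a coupling of $\sigma_a$ and $\sigma_b$ that moves at most $\zeta+\delta$ mass farther than $\lambda_{ab}$. Glue these couplings along the tree. Delete every tuple with $d(y_a,y_b)>\lambda_{ab}$ for some tree edge. The remainder is supported on $\Omega$ and has mass at least $1-\zeta-(k-1)(\zeta+\delta)$. Scale it down to obtain $\Pi^0$. Then $\Pi^0_a\le\sigma_a$ for all $a$.

**The witness sets.** Let $I_{a,u}=\{i:c_i=a,\ R_i\le\kappa u^z\}$. If this set is empty, take $S_{a,u}=\emptyset$. Otherwise start with one of its members, and keep adding a member that fails the current test. Each addition lowers $\mathrm{com}_u\in[0,1]$ by more than $\eta$, so the final size is at most $1+1/\eta\le2/\eta$. We claim:

- **(T1)** If $R_i\le\kappa u^z$, then $i$ passes $(c_i,u)$.
- **(T2)** If any input $i$ passes $(a,u)$, then $\mathrm{def}_{3\eta u}(\sigma_a,\mu^i)\le2\eta$.

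(T1) holds by construction. For (T2), put $S=S_{a,u}$ and $\lambda=\eta u$. By (3), $\mathrm{def}_\lambda(\sigma_a,\mu^j)\le\eta^2/2$ for each $j\in S$. Taking a pointwise minimum over $j\in S$ gives $\sigma'\le\sigma_a$ with $|\sigma_a-\sigma'|\le\eta$ and $\mathrm{def}_\lambda(\sigma',\mu^j)=0$ for all $j\in S$.

Let $\tau$ attain $\mathrm{com}_u(S\cup\{i\})$. For $U\subseteq\mathcal X$, consider the measure
$$\sigma'|_U+\tau|_{\mathcal X\setminus U^{2\lambda}}.$$
For each $j\in S$, its first part can be transported within distance $\lambda$ into $\mu^j|_{U^\lambda}$, and its second part into $\mu^j|_{\mathcal X\setminus U^\lambda}$. Its mass is therefore at most $\mathrm{com}_u(S)\le|\tau|+\eta$. Hence
$$\sigma_a(U)\le\sigma'(U)+\eta\le\tau(U^{2\lambda})+2\eta\le\mu^i(U^{3\lambda})+2\eta,$$
which proves (T2).

**The three properties.** By (T1), $\kappa r_i^z\le\kappa r_i(c_i)^z\le R_i$. This is property 1. Write $b=b_i$ and $c=c_i$.

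*Case 1: $c\in J_i$.* Take $c_i^*=c$, so property 3 follows from $\Pi^*_c\le\sigma_c$. Property 2 follows from (1) with $D=kr_i\le kR_i^{1/z}/\kappa$.

*Case 2: $c\notin J_i$.* Put $u=u_{bc}>r_i$. Then $u\in\mathcal U$, and $i$ passes $(b,u)$. We first show that
$$u\le4R_i^{1/z}/\delta.\tag{5}$$
Otherwise (3) gives $\mathrm{def}_{u/2}(\sigma_c,\mu^i)\le\delta/2$. Together with (T2) and (4), this gives $\lambda_{bc}\le u/2+3\eta u<u_{bc}$, a contradiction.

Every $a\in J_i$ has $u_{ac}\le u$. So (1) and (5) give $F(\mu^i,\Pi^0_a)\le B_0R_i\le BR_i$, which is property 2.

We prove property 3 with $c_i^*=b$. Let $(\phi,\psi)$ be a regular optimal pair for $F(\mu^i,\Pi_b^*)$. Evaluating it at $\Pi^0_b$ gives
$$\delta\langle\phi,\Pi_b^0\rangle\le F(\mu^i,\Pi^0_b)-F(\mu^i,\Pi^*_b)\le B_0R_i.\tag{6}$$
Let $H=(zku/\theta_0)^z$. Split the pair into a head $(\min\{\phi,H\},\min\{\psi,H\})$ and a tail $((\phi-H)_+,(\psi-H)_+)$. Both are feasible, because the two maps applied are nondecreasing and 1-Lipschitz. Their dual values at $\Pi^*_b$ add up to $F(\mu^i,\Pi_b^*)$.

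By (T2), all but $2\eta$ mass of $\Pi^*_b\le\sigma_b$ can be transported into $\mu^i$ within distance $3\eta u$. Using (5) and the definition of $\eta$, the value of the head is at most
$$(3\eta u)^z+2\eta H\le5\eta H\le\delta R_i/2.$$

For the tail, every $\mathbf y\in\Omega$ satisfies
$$(\phi(y_b)-H)_+\le(\phi(y_c)-H)_++\theta_0\phi(y_b).$$
This is trivial unless $\phi(y_b)>\max\{H,\phi(y_c)\}$, and then it follows from (2) with $t=\phi(y_b)$. Integrating against $\Pi^*$ and using (6), the value of the tail is at most
$$F(\mu^i,\Pi^*_c)+\theta_0B_0R_i/\delta\le(1-\delta)R_i+\delta R_i/2.$$
Adding the two bounds gives $F(\mu^i,\Pi^*_b)\le R_i$. ∎

### B.2 Analysis of alignment (Lemma 3.4)

We drop the index $i$. Since $\phi'_a(y_a)\ge\phi_b(y_a)-H\ge g(\mathbf y)-H$, we have $-H\le h_a\le2H$.

Put $\psi'_a=\psi_b+\mathrm{clip}(\psi_a-\psi_b)$. The map $(s,t)\mapsto t+\mathrm{clip}(s-t)$ is the median of $t-H$, $s$ and $t+H$. It is nondecreasing in both arguments, commutes with adding a constant to both, and takes a value between $s$ and $t$. Hence $(\phi'_a,\psi'_a)$ is feasible.

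Let $\chi=\phi'_a-\phi_a$ and $\tilde\chi=\psi'_a-\psi_a$. Exchanging the roles of $a$ and $b$ in this construction gives the pair $(\phi_b-\chi,\psi_b-\tilde\chi)$, which is therefore feasible too. Optimality of $(\phi_b,\psi_b)$ now yields $\langle\chi,\Pi_b\rangle\ge\langle\tilde\chi,\mu\rangle$. Consequently,
$$\langle\phi'_a,\Pi_a\rangle-\langle\psi'_a,\mu\rangle\ge F(\mu,\Pi_a)-\int|\chi(y_a)-\chi(y_b)|\,d\Pi.\tag{7}$$

We claim that every $\mathbf y\in\Omega$ satisfies
$$|\chi(y_a)-\chi(y_b)|+\big(\phi'_a(y_a)-g(\mathbf y)-h_a(\mathbf y)\big)\le6\theta f(\mathbf y).\tag{8}$$
Note that $\chi$ is a 1-Lipschitz function of $\phi_a-\phi_b$, and vanishes where $|\phi_a-\phi_b|\le H$. Let $t=\max_{a',a''\in J}\phi_{a'}(y_{a''})$.

If $t\le H$, both terms on the left of (8) vanish.

If $t>H$, then by (2) each $\phi_{a'}$ varies by at most $\theta t$ over the points $y_{a''}$, $a''\in J$. So the first term is at most $2\theta t$. The second is at most $(\phi_b(y_a)-g(\mathbf y)-H)_+\le\theta t$. Finally, $t\le f(\mathbf y)+\theta t$, so $t\le2f(\mathbf y)$. This proves (8).

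By (7) and (8),
$$\langle g+h_a,\Pi\rangle-\langle\psi'_a,\mu\rangle\ge F(\mu,\Pi_a)-6\theta\langle f,\Pi\rangle.$$
Since $g(\mathbf y)+h_a(\mathbf y)\le\phi'_a(y_a)$, feasibility gives
$$\langle g+h_a,\Pi'\rangle-\langle\psi'_a,\mu\rangle\le F(\mu,\Pi'_a).$$
Subtracting proves the lemma. ∎

### B.3 Analysis of refinement (Lemma 3.5 and Theorem 3.2)

*Proof of Lemma 3.5.* Consider a round that does not return, and condition on the past. We show that
$$\mathbb E\langle\ell,\Pi-\Pi^*\rangle\ge\delta/2,\qquad\mathbb E\max_{\mathbf y}\ell(\mathbf y)^2\le4G^2.\tag{9}$$

Suppose Step 3 applies. For $a\in J_i$, property 2 of Lemma 3.3 gives
$$\langle\phi_a,\Pi_a^0\rangle\le BR_i+\langle\psi_a,\mu^i\rangle\le BR_i+\langle\phi_a,\Pi_a\rangle.$$
Hence $\langle f_i,\Pi^0\rangle\le kBR_i+M_i$, and
$$\langle\ell,\Pi-\Pi^*\rangle\ge\|M\|-(1-\delta)(kB+\|M\|)\ge\delta M_0-kB=1.$$

Suppose Step 4 applies. The selection probabilities sum to at most $p$. Moreover $\mathbb E\ell=\sum_iw_i(g_i+h_{ic_i^*})$, since $h_{ia}=0$ when $H_i=0$. Lemma 3.4 and property 3 give
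$$\mathbb E\langle\ell,\Pi-\Pi^*\rangle\ge\sum_iw_i(v_i-R_i-6\theta M_i)\ge(1+\delta)-1-6\theta M_0=\delta/2.$$

In either case $|\ell|\le G$ if no request is made, and $|\ell|\le G+\Lambda/p$ otherwise. The second moment is thus at most $2G^2+2\Lambda^2/p=4G^2$. This proves (9), and also shows $|\alpha\ell|\le1/2$.

Let $n\le\lceil T\rceil$ be the number of updates, with losses $\ell_t$ and iterates $\Pi^{(t)}$. We use $-x-x^2\le\ln(1-x)\le-x$ for $|x|\le1/2$. Comparing the total unnormalized weight with the weight of one $\mathbf y$ gives
$$-\alpha\sum_{t\le n}\ell_t(\mathbf y)-\alpha^2\sum_{t\le n}\ell_t(\mathbf y)^2\le\ln|\Omega|-\frac\alpha\beta\sum_{t\le n}\langle\ell_t,\Pi^{(t)}\rangle.$$
Integrating against $\Pi^*$, which has mass $\beta\le1$, yields
$$\sum_{t\le n}\langle\ell_t,\Pi^{(t)}-\Pi^*\rangle\le\frac{\ln|\Omega|}\alpha+\alpha\sum_{t\le n}\max_{\mathbf y}\ell_t(\mathbf y)^2.$$

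Whether update $t$ occurs is determined by the past. Taking expectations and using (9), we obtain
$$\frac\delta2\,\mathbb En\le\frac{\ln|\Omega|}{\alpha}+\frac\delta4\,\mathbb En.$$
So $\mathbb En\le T/4$, and the expected number of requests is at most $pT/4$. By Markov's inequality, with probability at least $1/2$ we have $n<T$ and at most $pT$ requests. Finally, $pT=256\Lambda^2\lceil k\log_2N\rceil/\delta^2=O(\log N)$. ∎

*Proof of Theorem 3.2.* Let $\Gamma=(1-\zeta)^{1/z}\mathrm{opt}_\zeta(Q)$. Let $d_{\min}$ and $d_{\max}$ be the smallest and largest positive distances, and put $r_{\min}=d_{\min}/\Delta$. We try the radii $r_{\min}(1+\delta)^j$, $j\ge0$, up to the first that exceeds $m\,d_{\max}$.

Consider the smallest tried radius $r\ge\Gamma$. In the metric $\min\{d/r,\Delta\}$ the instance is normalized. For the guess of Lemma 3.3, with probability at least $1/2$ some answer string reproduces a successful run of Algorithm 2.

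In that run every $v_i\le2$. So each plan loses at most $2/\Delta^z\le\delta/m$ mass in the purification step, and
$$|\tau_a|\ge\beta-\delta\ge1-k\zeta-(k+2)\delta\ge1-\zeta'.$$
The remaining plans use only untruncated distances. Hence, in the original metric, $F(\mu^i,\tau_a)\le r^zv_i$ whenever $i$ is assigned to $a$. By monotonicity,
$$\mathrm{cost}_{\zeta'}(Q,C)^z\le\frac{(1+\delta)\,r^z}{1-k\zeta-(k+2)\delta}.$$

If $r>r_{\min}$, then $r\le(1+\delta)\Gamma$, and the claimed ratio follows for small $\delta$. If $r=r_{\min}$, all pairs of distinct points are at the truncation distance. The remaining plans then move no mass, and the cost is zero. Two independent repetitions raise the success probability above $2/3$.

**Bit complexity.** We obtain the dual pairs by regularizing vertices of the feasible polyhedron, which does not depend on $\Pi$. So all losses and iterates have polynomial bit length. Sampling with polynomially many bits changes the success probability negligibly.

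**The Euclidean version.** We use the discretization of Shenmaier [2022], with a short proof. Let $Y$ be the union of the input supports, and let $y$ be any point. Start with $\hat y$ at a point of $Y$ nearest to $y$. While some $x\in Y$ has $d(\hat y,x)>(1+\delta)d(y,x)$, replace $\hat y$ by $(1-t)\hat y+tx$, where $t=\delta/(1+\delta)$. The new squared distance to $y$ is
$$(1-t)d(\hat y,y)^2+t\,d(x,y)^2-t(1-t)d(\hat y,x)^2\le(1-t)d(\hat y,y)^2.$$
The process must stop once $d(\hat y,y)\le\delta\,d(y,Y)$, hence within $O(\delta^{-1}\log\delta^{-1})$ steps.

Let $\mathcal X$ consist of all points reachable from $Y$ by at most that many averaging steps. This set has polynomial size and does not depend on $y$. Pushing the centers forward by $y\mapsto\hat y$ loses a factor at most $1+\delta$. Rounding distances up to multiples of a rational number below $\delta d_{\min}$ gives a rational metric and loses another such factor. ∎

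### B.4 Analysis of hardness

The notation here is independent of Section 3.1.

*Proof of Proposition 4.1.* Lemma 3 of Bonnet [2026] states the following. For each integer $h\ge1$, there are a constant $W$ and a polynomial-time reduction from 3-SAT to graphs with nonnegative rational edge weights of total at most $W$.

- If the formula is satisfiable, some cut of weight at most $1$ has at least a $1/40000$ fraction of the vertices on each side.
- Otherwise, every set with a fraction $x$ of the vertices has cut weight at least $hx(1-x)$.

Take $h=2A$, assume that $W$ is a positive integer, and put $\xi=1/(2AW)$. For $x\ne y$, let $P(x,y)$ be $\xi$ times the weight of the edge $xy$. These entries sum to at most $1/A$. Spread the remaining probability uniformly on the diagonal. Then $q$ is within total variation $1/A$ of the uniform distribution. Both cases of CG follow, with $\eta_0=1/80000$ and $A\ge80000$.

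For the second source, use Theorem 3.5 of Raghavendra et al. [2012] with two parts and both error parameters equal to $\xi$. Under SSEH, it is NP-hard to distinguish the following cases.

- Some $S$ has $q(S)=1/2$ and $\partial S\le(\xi+o(\xi))/2$.
- Every $U$ has $\partial U\ge\Pr[X\ge t>X']-\xi$. Here $X,X'$ are standard Gaussians with correlation $1-\xi/2$, and $\Pr[X\ge t]=q(U)$.

For $q(U)\in[1/A,1/2]$, the Gaussian probability is $\Omega_A(\sqrt\xi)$, as one sees by restricting to $X\in[t,t+\sqrt\xi]$. This exceeds $A\xi$ for small $\xi$. For $q(U)<1/A$ the No condition is trivial, and larger sets follow by complementation. ∎

*Proof of Lemma 4.2.* Take a CG instance with $A$ large in terms of $\gamma$ and $\eta_0$. Put
$$\gamma'=\gamma/2,\qquad c=A\xi\le1,\qquad t=\Big\lceil\frac1{A\xi^2}\Big\rceil,\qquad s=\frac1{\gamma'}\Big(t\xi+\frac6{c\gamma'}\Big).$$
Then $t\ge A$ and $s/\sqrt t=O(\gamma^{-2}A^{-1/2})$.

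Let $E=(V\times V)^t$ and $\pi=P^{\otimes t}$. For $\mathbf v\in V^t$, define
$$L_{\mathbf v}=\{\mathbf e\in E:\ v_j\text{ is an endpoint of }e_j\text{ for all but at most }s\text{ indices }j\}.$$
List $L_{\mathbf v}$ with multiplicity $\lceil n\,q^{\otimes t}(\mathbf v)\rceil$, where $n=\lceil|V|^t/\gamma'\rceil$. Since $t$ is constant, the construction takes polynomial time.

*Yes case.* Let $Z(\mathbf v)$ count the coordinates of $\mathbf v$ in $S$. For $\mathbf e\sim\pi$, let $\mathbf x$ be the tuple of first endpoints. Then $Z(\mathbf x)$ is binomial, and each of its values has probability at most $C_0/\sqrt t$, where $C_0$ depends only on $\eta_0$. Cut $\{0,\dots,t\}$ at quantiles into $k$ intervals, each of probability at most $1/k+C_0/\sqrt t$. Classify $\mathbf v$ by the interval containing $Z(\mathbf v)$.

The expected number of pairs $e_j$ crossing the cut is at most $2t\xi$. So at most $2s$ of them cross, except with probability $\gamma'$. Outside this exceptional event, $\mathbf e\in L_{\mathbf v}$ implies $|Z(\mathbf v)-Z(\mathbf x)|\le3s$. The union of each class therefore has measure at most
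$$\gamma'+\frac1k+\frac{C_0(6s+1)}{\sqrt t}\le\frac1k+\gamma.$$

*No case.* We first treat one coordinate. Let $q'=fq$ be a distribution on $V$. A pair drawn from $P$ meets $U$ with probability $q(U)+\partial U$. By max-flow min-cut, $v\sim q'$ and $e\sim P$ can be coupled so that
$$\Pr[v\text{ is not an endpoint of }e]\le\max_U\big(q'(U)-q(U)-\partial U\big).$$

For $x\ge0$ we have
$$x\ln x-x+1\ge(\sqrt x-1)^2\ge\frac{(x-1)^2}{4+2|x-1|}.$$
Considering $|x-1|\le c$ and $|x-1|>c$ separately, we get $|x-1|\le c+\frac6c(x\ln x-x+1)$. Apply this to $x=f(v)$, and integrate over whichever of $U$ and $V\setminus U$ has smaller $q$-measure. This gives
$$q'(U)-q(U)\le c\min\{q(U),1-q(U)\}+\tfrac6c\,\mathrm{KL}(q'\,\|\,q).$$
By the No condition, the coupling therefore satisfies
$$\Pr[v\text{ is not an endpoint of }e]\le\xi+\tfrac6c\,\mathrm{KL}(q'\,\|\,q).\tag{10}$$

Now let $|I|\ge\gamma m$, and let $\mathcal V\subseteq V^t$ be the set of tuples occurring in $I$. Since $2\gamma'n\le|I|\le n\,q^{\otimes t}(\mathcal V)+|V|^t$, we have $q^{\otimes t}(\mathcal V)\ge\gamma'$.

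Generate $\mathbf v$ from $q^{\otimes t}$ conditioned on $\mathcal V$, one coordinate at a time. At step $j$, draw $(v_j,e_j)$ from the coupling (10) for the law of $v_j$ given $v_1,\dots,v_{j-1}$. Each $e_j$ has law $P$ given the whole past, so $\mathbf e\sim\pi$.

By the chain rule, the expected relative entropies sum to $\ln(1/q^{\otimes t}(\mathcal V))\le1/\gamma'$. Hence the expected number of indices where $v_j$ is not an endpoint of $e_j$ is at most $t\xi+6/(c\gamma')=\gamma's$. By Markov's inequality, $\mathbf e\in L_{\mathbf v}$ with probability at least $1-\gamma'$. As $\mathbf v\in\mathcal V$ always, the union over $I$ has measure at least $1-\gamma$. ∎

*Proof of Theorem 4.3.* Take an instance of Lemma 4.2 with small $\gamma$. Repeating the whole list preserves both cases, so assume $m\ge Kz/\gamma$. Put
$$\alpha=\min\Big\{1,\frac{\zeta}{1/k+\gamma}\Big\}.$$
Add to $E$ one new element that lies in no $L_i$, and call the enlarged set $E'$. Let $\omega=\alpha\pi$ on $E$. The new element has $\omega$-mass $1-\alpha$ in part (a), and $0$ in part (b).

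Let $o_0,o_1,\dots,o_m$ be orthonormal vectors. Identify the elements of $E'$ with distinct positive integer multiples of $3m\,o_0$. The input $\mu^i$ equals $\omega$ on $E'\setminus L_i$, and places its remaining mass at $o_i$.

*Yes case.* For each class, the restriction of $\omega$ to the complement of its union is dominated by every input of the class.

In part (a), this restriction has mass at least $1-\alpha(1/k+\gamma)\ge1-\zeta$. Hence $\mathrm{opt}_\zeta(Q)=0$.

In part (b), it has mass at least $\alpha-\zeta\ge0$. Take exactly $\alpha-\zeta$ of it, and add mass $1-\alpha$ at the origin. Each input of the class serves this added mass from its own $o_i$, at distance $1$. Hence
$$\mathrm{opt}_\zeta(Q)^z\le\|\mathbf 1\|\,\frac{1-\alpha}{1-\zeta}.\tag{11}$$

*No case.* Let $|I|\ge\gamma m$ and $\omega_I=\omega(E'\setminus\bigcup_{i\in I}L_i)$. We claim that every measure $\sigma$ of mass $1-\zeta'$ satisfies
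$$\sum_{i\in I}F(\mu^i,\sigma)\ge(|I|-z)(1-\zeta'-\omega_I).\tag{12}$$
Consider the balls of radius $m$ around the points of $E'$. They are disjoint, and we account for the mass of $\sigma$ by location.

- Let $y$ lie outside all the balls. Put $a_i=\langle y,o_i\rangle^2/\langle y,y\rangle$, or $a_i=0$ if $y=0$. Then $\sum_ia_i\le1$ and $d(y,o_i)^2\ge1-a_i$. Serving a unit of mass at $y$ costs input $i$ at least $(1-a_i)^{z/2}\ge1-za_i$. The sum over $I$ is at least $|I|-z$.
- Consider the ball around a point of $L_i$, for some $i\in I$. This input alone pays at least $m^z\ge|I|$ per unit of mass in the ball.
- In the ball around any other $e\in E'$, each input pays at least $m^z$ per unit, on all but $\omega(e)$ of the mass.

These bounds prove (12).

By Lemma 4.2, $\omega_I\le\bar\omega$, where $\bar\omega=1-\alpha+\gamma$ in part (a) and $\bar\omega=\gamma$ in part (b). For small $\gamma$ we have $\bar\omega<1-\zeta'$. In part (a) this holds because $\alpha\to\min\{1,k\zeta\}>\zeta'$ as $\gamma\to0$.

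Given at most $K$ centers, assign each input to its best center. Clusters of size below $\gamma m$ contain at most $K\gamma m$ inputs in total. Sum (12) over the other clusters, and use $Kz\le\gamma m$ and $\|v\|\ge\|\mathbf 1\|\cdot\frac1m\sum_iv_i$. This gives
$$\mathrm{cost}_{\zeta'}(Q,C)^z\ge\|\mathbf 1\|\,\big(1-(K+1)\gamma\big)\Big(1-\frac{\bar\omega}{1-\zeta'}\Big).\tag{13}$$

For small $\gamma$ the right side is positive, which proves (a). In part (b), $\alpha\to k\zeta$ as $\gamma\to0$, so the ratio of the bounds (13) and (11) tends to $(1-\zeta)/(1-k\zeta)=(\rho^*)^z$. This proves (b).

For the finite-metric version, keep only the origin, the points $o_1,\dots,o_m$ and $E'$, and round all distances up to integers. This preserves the triangle inequality and (13). It also preserves the Yes solutions, which use only the distances $0$ and $1$. ∎
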